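# The largest Gomory-Chvátal rank in the 0/1-cube for $d$-dimensional integer hulls with at most $d+k\le 2d$ facets is $n+\Theta(d^{3/2}\sqrt k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1\le k\le d\le n$, with $d$ larger than an absolute constant. We construct polytopes $P\subseteq[0,1]^n$ of Gomory-Chvátal rank $n+\Omega(d^{3/2}\sqrt k)$ whose integer hull has dimension $d$ and at most $d+k$ facets. We also prove that every rational polytope in the cube with such an integer hull has rank at most $n+O(d^{3/2}\sqrt k)$.

## 1 Introduction

The rank of a polytope $P$ counts the rounds of the cutting plane procedure of Gomory [8] and Chvátal [4] needed to reach its integer hull $P_I$. For $P\subseteq[0,1]^n$, Eisenbrand and Schulz [7] proved the upper bound $O(n^2\log n)$, and linear lower bounds exceeding $n$ appear in [7], [12] and [9]. Rothvoß and Sanità [13] found polytopes of rank $\Omega(n^2)$, and Del Pia [6] recently proved the matching bound $O(n^2)$. Bounds in terms of two parameters of $P_I$, its notch and its gap, are given in [2].

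Kizilkale's polytopes [9], of rank at least $7n/6-4$, have a very simple integer hull. For odd $n\ge5$ it spans a hyperplane and has $2n-1$ facets. He suggested that other hulls lying in a hyperplane should give better bounds, and that such hulls are the worst case. The hulls in [13] are instead full-dimensional knapsack polytopes, and no bound on their number of facets is given.

We determine how large the rank can be when the integer hull has few facets. Among rational polytopes in $[0,1]^n$ whose integer hull has dimension $d$ and at most $d+k$ facets, the largest rank is

$$n+\Theta\big(d^{3/2}\sqrt k\big)\qquad(1\le k\le d\le n,\ d\ge d_0),$$

where $d_0$ and the implied constants are absolute. The lower bound is Theorem 1 and the upper bound is Theorem 2.

Thus, for fixed $\epsilon>0$, a hull that spans a hyperplane and has at most $(1+\epsilon)n$ facets can require $\Omega(n^2)$ rounds. On the other hand, Del Pia's bound improves to $o(n^2)$ whenever $k=o(n)$. We know of no published superlinear lower bound for integer hulls with $O(n)$ facets. The main new tool for the upper bound is an analogue of Spencer's discrepancy theorem [16] that counts facets instead of points (Lemma 10).

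## 2 Preliminaries

All polytopes whose closure we take are rational. The closure of $P$ is

$$P'=\bigcap_{a\in\mathbb Z^n}\Big\{x: a\cdot x\le\big\lfloor\max_{y\in P}a\cdot y\big\rfloor\Big\}.$$

We write $P^{(t)}$ for the $t$-th iterate and $\operatorname{rank}(P)$ for the least $t$ with $P^{(t)}=P_I$. We use three standard facts.

- **(a)** If $Q\subseteq P$, then $Q'\subseteq P'$. If $\pi$ is a coordinate projection, then $\pi(P')\subseteq\pi(P)'$.
- **(b)** If $H$ is a face of $P$, then $H'=P'\cap H$ ([14], Section 23.1).
- **(c)** If $P\subseteq[0,1]^n$ has no integer point, then $P^{(n)}=\emptyset$ [3].

Following [9], we call

$$E(S)=\{x\in[0,1]^n:\ \|x-v\|_1\ge\tfrac12\text{ for all }v\in\{0,1\}^n\setminus S\}$$

the *expansion* of $S\subseteq\{0,1\}^n$. Its integer hull is $\operatorname{conv}S$.

**Lemma 1.** ([5], Lemma 7.2) *If $x\in[0,1]^n$ has at least $j\ge1$ coordinates equal to $\frac12$, then $x\in E(S)^{(j-1)}$ for every $S$.*

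The cited lemma treats $S=\emptyset$ and points whose other coordinates are integral. The form above follows from (a) and convexity.

**Lemma 2.** (Lovett and Meka [10]) *Let $y\in[0,1]^m$, and let finitely many $v_j\in\mathbb R^m$ and $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le m/16$. Then some $y'\in[0,1]^m$ has at least $m/2$ integral coordinates and satisfies $|v_j\cdot(y'-y)|\le\lambda_j\|v_j\|_2$ for all $j$.*

In [10] these coordinates are within an arbitrary tolerance of being integral. Compactness gives the form above.

## 3 Polytopes $P\subseteq[0,1]^n$ with rank $n+\Omega(d^{3/2}\sqrt k)$

### 3.1 Definition of $P$

Let $1\le k\le d\le n$, with $d$ sufficiently large. Put $b=\lceil k/12\rceil$. Let $m\ge1$ be the largest integer such that $m+1$ is a power of two and $bm\le d/7$, and put $R=bm$. Then

$$R>d/21,\qquad 6R+8\le d,\qquad 6b-5\le k.\tag{1}$$

Take a Hadamard matrix of order $m+1$ whose first column is all ones, and delete that column. The rows form a set $\Sigma\subseteq\{\pm1\}^m$ with

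$$\sum_{\sigma\in\Sigma}\sigma=0,\qquad\sum_{\sigma\in\Sigma}\sigma\sigma^T=(m+1)I.\tag{2}$$

In particular, $\operatorname{conv}\Sigma$ is an $m$-dimensional simplex.

Split the coordinates of $\mathbb R^n$ into $6R+1$ *main* coordinates, six *label* coordinates and $n-6R-7\ge1$ *padding* coordinates. For $a\in\mathbb R^n$, name the main entries

$$u_0,\dots,u_{2R-1},\quad v_0,\dots,v_{2R-1},\quad w_0,\dots,w_{2R},$$

and put $u_{2R}=0$. Let $f$ be the unit vector with $a\cdot f=w_0$.

Fix bits $p_0,\dots,p_{2R-1}$ with $p_i=0$ for odd $i$. The even bits will be chosen in Lemma 5. For $0\le i<2R$, define linear forms in $a$ by

$$\alpha_i=u_i-v_i,\qquad\beta_i=u_{i+1}-u_i-v_i-p_iw_i,\qquad\gamma_i=w_{i+1}-w_i.\tag{3}$$

Each form is $a\cdot\rho$ for some $\rho\in\{0,\pm1\}^n$. Sort these $6R$ vectors into classes $C_1,\dots,C_6$ by the letter and the parity of $i$. Each class consists of $R$ vectors with pairwise disjoint supports. We order each class by $i$ and cut it into $b$ blocks of size $m$.

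For $l=1,\dots,6$, let $z_l$ be the point that equals $\frac12$ on the supports of the vectors in $C_l$ and $1$ in the $l$-th label coordinate. Its padding coordinates are $1$ if $l\le3$, and all its remaining coordinates are $0$. Define

$$S_l=\Big\{z_l+\tfrac12\sum_{\rho\in C_l}\sigma_\rho\,\rho:\ \sigma\in\Sigma^b\Big\},\qquad F=\operatorname{conv}(S_1\cup\dots\cup S_6),\qquad x_0=\tfrac16\sum_lz_l.$$

Since the supports are disjoint, $S_l\subseteq\{0,1\}^n$. By (2), $x_0\in F$.

We check below that $\dim F=6R+5\le d$. Enlarge $S_1\cup\dots\cup S_6$ by adding 0/1 points one at a time, each outside the current affine hull, until the dimension is $d$. Call the result $S$, and let

$$P=E(S).$$

### 3.2 Analysis

**Lemma 3.** *The polytope $P_I$ has dimension $d$ and at most $d+k$ facets. It has $F$ as a face, and $x_0+\varepsilon f\notin F$ for $\varepsilon\ne0$.*

*Proof.* Any real values of $w_0$ and of the forms (3) can be realized: solve for the $w_i$ forwards, and then for the $u_i,v_i$ backwards. So $f$ and the $6R$ vectors $\rho$ are linearly independent.

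The direction space of $F$ is spanned by the vectors $\rho$ and the differences $z_l-z_1$. The label coordinates show that these five differences remain independent modulo $f$ and the $\rho$. Hence $\dim F=6R+5$, and $f$ is not parallel to $F$.

Each $\operatorname{conv}S_l$ is affinely a product of $b$ simplices, with dimension $R$ and $R+b$ facets. By the dimension count, $F$ is the join of these six polytopes. A facet of a join is obtained by replacing one factor by one of its facets, so $F$ has $6R+6b$ facets. This exceeds $\dim F$ by $6b-5\le k$.

Each added point forms a pyramid. This adds one dimension and one facet, and keeps $F$ as a face. □

For $a\in\mathbb Z^n$, let $s(a)\in\mathbb Z^{6R}$ list the values (3). For $s\in\mathbb Z^{6R}$ with blocks $s^1,\dots,s^{6b}$, put

$$h(s)=\sum_{j=1}^{6b}\max_{\sigma\in\Sigma}\sigma\cdot s^j.$$

Averaging the maxima of $a$ over the six sets $S_l$ gives

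$$\max_{x\in F}a\cdot x\ \ge\ a\cdot x_0+h(s(a))/12.\tag{4}$$

Put $\omega=\sqrt{Rb}/12000$, so that $2\le\omega\le R$. Call $s\in\mathbb Z^{6R}$ *short* if $h(s)\le12\omega$. This notion does not depend on the bits $p_i$.

**Lemma 4.** *If $s\ne0$, then $h(s)\ge1$. Every short vector has $\|s\|_1\le R^2$, and there are at most $2^{R/4}$ short vectors.*

*Proof.* Let $y\in\mathbb R^m$ and $H=\max_\sigma\sigma\cdot y$. By (2),

$$y=\sum_{\sigma\in\Sigma}\frac{H-\sigma\cdot y}{m+1}\,(-\sigma),$$

where the coefficients are nonnegative and sum to $H$. So the integer $h(s)$ is positive unless $s=0$.

It also follows that a short $s$ is a convex combination of the vectors that equal $-12\omega\sigma$ on one block and vanish elsewhere. There are $6b(m+1)\le12R$ such vectors. Each has Euclidean norm $12\omega\sqrt m=R/1000$ and $\ell_1$-norm at most $R^2$. This proves the second claim.

For the count we use Maurey's sampling argument [11]. Draw $r=\lceil R/1000\rceil$ of these vectors independently, from a distribution with mean $s$. The expected squared distance from their average to $s$ is at most $(R/1000)^2/r\le r$. So every short vector is within $\sqrt r$ of one of at most $\binom{12R+r}{r}$ averages.

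Two short vectors near the same average differ by an integer vector of squared norm at most $4r$. Such a vector is a sum of at most $4r$ signed unit vectors, so there are at most $\binom{12R+4r}{4r}$ possible differences. For large $R$, the number of short vectors is therefore at most

$$\binom{12R+4r}{4r}^2\le(3001e)^{8r}\le2^{104r}\le2^{R/4}.\qquad□$$

**Lemma 5.** *The bits $p_i$ can be chosen so that $s(a)$ is not short for any $a\in\mathbb Z^n$ with $2R^2\le|a\cdot f|\le2^{R/4}$.*

*Proof.* Fix a short $s=(\alpha,\beta,\gamma)$ and an integer $w_0$ with $2R^2\le|w_0|\le2^{R/4}$. They determine $w_i=w_0+\gamma_0+\dots+\gamma_{i-1}$, and Lemma 4 gives $|w_i-w_0|\le|w_0|/2$.

Suppose that an integer vector $a$ realizes $s$ and $w_0$. Then (3) gives $u_{i+1}=2u_i+\beta_i-\alpha_i+p_iw_i$. As $u_{2R}=0$, we obtain

$$\sum_{i=0}^{2R-1}2^{-i-1}(\beta_i-\alpha_i+p_iw_i)=-u_0\in\mathbb Z.\tag{5}$$

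The numbers $2^{-i-1}w_i$ with $i$ even all have the same sign, and each exceeds the sum of the later ones in absolute value. So their $2^R$ subset sums are distinct. These sums lie in an interval of length less than $|w_0|$. Hence (5) holds for at most $|w_0|\le2^{R/4}$ choices of the bits.

Taking all $s$ and $w_0$ together excludes at most $2^{R/4}\cdot2\cdot2^{R/4}\cdot2^{R/4}<2^R$ choices. □

Fix such bits, and put $\varepsilon_0=1/(24R^2)$.

**Lemma 6.** *Let $\omega2^{-R/4}\le|\varepsilon|\le\varepsilon_0$. If a polytope $Q$ contains $F$ and $x_0+\varepsilon f$, then $Q'$ contains $F$ and $y=x_0+(1-1/\omega)\varepsilon f$.*

*Proof.* We have $F\subseteq Q'$ because $F$ is integral. Let $a\in\mathbb Z^n$ and $w_0=a\cdot f$. If $\varepsilon w_0\ge\omega$, then

$$a\cdot y\le a\cdot(x_0+\varepsilon f)-1\le\lfloor\max_Qa\cdot x\rfloor.$$

Suppose now that $\varepsilon w_0<\omega$. It suffices to show that $a\cdot y$ is at most the integer $\max_Fa\cdot x$. This is clear if $\varepsilon w_0\le0$. Otherwise $0<|w_0|<\omega/|\varepsilon|\le2^{R/4}$, and two cases remain.

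If $|w_0|\ge2R^2$, then $s(a)$ is not short. By (4), $\max_Fa\cdot x\ge a\cdot x_0+\omega\ge a\cdot y$.

If $|w_0|<2R^2$, some integer multiple $ja$ has $2R^2\le|jw_0|\le4R^2\le2^{R/4}$. By Lemma 5, $s(ja)\ne0$, so $s(a)\neq0$. Lemma 4 and (4) give

$$\max_Fa\cdot x\ge a\cdot x_0+\tfrac1{12}\ge a\cdot x_0+|\varepsilon w_0|\ge a\cdot y.\qquad□$$

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ with the following property. For $1\le k\le d\le n$ and $d\ge d_0$, there is a set $S\subseteq\{0,1\}^n$ whose convex hull has dimension $d$ and at most $d+k$ facets, and*

$$\operatorname{rank}(E(S))\ge n+c\,d^{3/2}\sqrt k.$$

*Proof.* Take $P=E(S)$ as above. Since $\frac1{12}\le x_0\cdot f\le\frac16$, both points $x_0\pm\varepsilon_0f$ lie in the cube. Their padding coordinates equal $\frac12$, so both lie in $P^{(n-6R-8)}$ by Lemma 1.

Put $t=\lfloor\omega R/16\rfloor$ and $\varepsilon_1=(1-1/\omega)^t\varepsilon_0$. For large $R$,

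$$\varepsilon_1\ge4^{-t/\omega}\varepsilon_0\ge2^{-R/8}\varepsilon_0\ge\omega2^{-R/4}.$$

So Lemma 6 applies $t$ times, and both points $x_0\pm\varepsilon_1f$ lie in $P^{(n-6R-8+t)}$.

If both were in $P_I$, they would lie in the face $F$, which contains their midpoint. This contradicts Lemma 3. By (1), $\operatorname{rank}(P)>n-d+t$. Finally, $R>d/21$ and $b\ge k/12$ give $t=\Omega(d^{3/2}\sqrt k)$, which absorbs the term $-d$ for large $d$. □

### 3.3 Discussion

The proof has the two stages used in [7] and [9]: coordinates equal to $\frac12$ keep a point alive, and then the point is followed along a segment. Shrinking the segment geometrically, with a random normal vector that has no good approximations, is the idea of [13]. What is new is that sparse relations and Hadamard simplices produce this effect with few facets. For $k=d$ we have $m=1$, and $F$ is just the join of six cubes.

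The relaxation can have few facets as well. The pyramid $\operatorname{conv}(F\cup\{x_0+\varepsilon_0f\})$ has one fractional vertex, and its number of facets exceeds its dimension by at most $k$. By Lemma 6, its rank is still $\Omega(d^{3/2}\sqrt k)$.

## 4 The upper bound $n+O(d^{3/2}\sqrt k)$

### 4.1 Rounding against a polytope with few facets

Let $1\le k\le n$ and $N\le2n$. In Lemmas 7 to 9,

$$X=\{s\in\mathbb R^N:\ s\ge0,\ As=g\}$$

is nonempty and bounded, and $A$ has $k$ rows. Let $T$ be a matrix with columns $T_1,\dots,T_N\in\mathbb R^m$ such that $T(X)$ has Euclidean diameter at most $\Delta$. For $s\in X$ and a linear subspace $V\subseteq\mathbb R^m$, put

$$\varphi(s,V)=\sum_js_j\operatorname{dist}(T_j,V).$$

We look for a subspace of small dimension for which $\varphi(s,V)=O(\sqrt k\,\Delta)$ on all of $X$. We write $\sigma_i$ for the $i$-th largest singular value, taken to be zero beyond the rank, and $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm.

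**Lemma 7.** *For $s\in X$ and $D=\operatorname{diag}(s)$, we have $\sigma_{2k}(TD)\le\Delta/\sqrt k$.*

*Proof.* Assume that $\sigma_{2k}(TD)>0$. The span of the top $2k$ right singular vectors meets $\ker(AD)$ in a subspace $Z$ of dimension at least $k$. A vertex $z$ of $Z\cap[-1,1]^N$ has at least $k$ coordinates equal to $\pm1$. Since $s+Dz\in X$, we get $\Delta\ge\|TDz\|_2\ge\sigma_{2k}(TD)\sqrt k$. □

The next proof makes a point sparse while controlling a quadratic form. It is a deterministic relative of Bansal's sub-isotropic rounding [1].

**Lemma 8.** *Let $\bar s\in X$ and $\varphi=\varphi(\bar s,V)>256\sqrt k\,\Delta$. Then some vector $v$ satisfies*

$$\varphi(\bar s,V+\mathbb Rv)\le\Big(1-\frac1{256k}\Big)\varphi.$$

*Proof.* Put $r=128k$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Let $J$ be the set of $j$ with $\bar s_j\Pi T_j\ne0$. For $j\in J$ and $q\in\mathbb R^J$, define

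$$\theta_j=\frac{\Pi T_j}{\|\Pi T_j\|_2},\qquad p_j=\frac{\bar s_j\|\Pi T_j\|_2}{\varphi},\qquad M(q)=\sum_{j\in J}q_j\theta_j\theta_j^T.$$

Note that $\sum p_j=1$. If $M(p)$ has a unit eigenvector $v$ with eigenvalue above $1/r$, then $v\perp V$ and

$$\varphi(\bar s,V+\mathbb Rv)=\varphi\sum_jp_j\sqrt{1-(\theta_j\cdot v)^2}\le\Big(1-\frac1{2r}\Big)\varphi,$$

as required. So assume that all eigenvalues are at most $1/r$. Then $p_j\le1/r$ and $\|M(p)\|_{HS}^2\le1/r$. We derive a contradiction.

Define $s(q)_j=q_j\varphi/\|\Pi T_j\|_2$ for $j\in J$, and $s(q)_j=\bar s_j$ otherwise. Let $q$ maximize

$$\psi(q)=2\|q\|_2^2-\|M(q-p)\|_{HS}^2$$

subject to $q\in[0,1/r]^J$, $\sum q_j=1$ and $As(q)=g$. The point $p$ is feasible, so $\psi(q)\ge0$. Hence $\|M(q-p)\|_{HS}^2\le2/r$, and

$$\|M(q)\|_{HS}\le(1+\sqrt2)/\sqrt r\le2.5/\sqrt r.\tag{6}$$

Let $Y=\{j:0<q_j<1/r\}$. Suppose that $z\in\mathbb R^Y$ satisfies the homogeneous versions of the $k+1$ equations. Then $q$ can be moved slightly in both directions $\pm z$, so maximality gives $\|M(z)\|_{HS}^2\ge2\|z\|_2^2$. The quadratic form $\|M(z)\|_{HS}^2$ on $\mathbb R^Y$ is positive semidefinite with trace $|Y|$. Therefore $|Y|\ge2(|Y|-k-1)$, and $|Y|\le4k$.

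It follows that $U=\{j:q_j=1/r\}$ satisfies $124k\le|U|\le128k$. Put $G=\sum_{j\in U}\theta_j\theta_j^T$. Since $0\preceq G\preceq rM(q)$, inequality (6) shows that the $2k$ largest eigenvalues of $G$ sum to at most

$$\sqrt{2k}\cdot2.5\sqrt r=40k.$$

The matrix $G$ has trace at least $124k$ and rank at most $128k$. So its $2k$-th eigenvalue is at least $84/128>1/4$.

For $j\in U$, the $j$-th column of $\Pi T\operatorname{diag}(s(q))$ is $(\varphi/r)\theta_j$. Projecting and deleting columns do not increase singular values. Since $s(q)\in X$, Lemma 7 gives $\varphi/(2r)\le\Delta/\sqrt k$. This contradicts $\varphi>256\sqrt k\,\Delta$. □

**Lemma 9.** *Let $\kappa=2k+256k\ln(2n/k)$. There is a subspace $V$ of dimension at most $2\kappa$ with $\varphi(s,V)\le512\sqrt k\,\Delta$ for all $s\in X$.*

*Proof.* First fix $s\in X$. By Lemma 7, there is a subspace $V_0$ of dimension at most $2k$ that is within $\Delta/\sqrt k$ of every $s_jT_j$. Thus $\varphi(s,V_0)\le2n\Delta/\sqrt k$. At most $256k\ln(2n/k)$ applications of Lemma 8 give a subspace $V_s$ of dimension at most $\kappa$ with $\varphi(s,V_s)\le256\sqrt k\,\Delta$.

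To remove the dependence on $s$, let $B$ range over the symmetric matrices with $0\preceq B\preceq I$ and $\operatorname{tr}B\le\kappa$. This compact convex set contains the orthogonal projection onto each $V_s$. The continuous function

$$\sum_js_j\|(I-B)T_j\|_2$$

is linear in $s$ and convex in $B$. By the minimax theorem [15], a single $B$ makes it at most $256\sqrt k\,\Delta$ for all $s\in X$.

Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue above $\frac12$. Then $\dim V\le2\kappa$ and $\operatorname{dist}(T_j,V)\le2\|(I-B)T_j\|_2$. □

For a polytope $F$, write $\operatorname{width}_F(y)=\max_{x,x'\in F}y\cdot(x-x')$.

**Lemma 10.** *Let $F\subseteq[0,1]^n$ be a polytope of dimension $d\ge1$ with at most $d+k$ facets. For every $y\in\mathbb R^n$ there is $a\in\mathbb Z^n$ with*

$$\|a-y\|_\infty\le1,\qquad\operatorname{width}_F(a-y)=O\big(\sqrt{n\min\{k,n\}}\big).$$

*Proof.* If $k>n$, any rounding works, so let $k\le n$. We may assume that $y\in[0,1]^n$. The slacks of the $N\le2n$ facets identify $F$ affinely with a set $X$ as above, defined by $N-d\le k$ equations. We pad these with zero rows.

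We round in stages. Suppose that $m\ge64\kappa$ coordinates are still fractional. The projection of $F$ onto them is a translate of $T(X)$ for some matrix $T$, and it has diameter at most $\Delta=\sqrt m$. Take $V$ from Lemma 9. Apply Lemma 2 to these coordinates with two groups of vectors:

- a basis of $V$, with threshold $0$;
- the projections of the $T_j$ onto $V^\perp$, with threshold $\lambda=4\sqrt{\ln(64n/m)}$.

Each group contributes at most $m/32$ to the sum in Lemma 2. The resulting change $\delta$ satisfies $|\delta\cdot T_j|\le\lambda\operatorname{dist}(T_j,V)$ for all $j$. Hence

$$\operatorname{width}_F(\delta)\le2\lambda\max_{s\in X}\varphi(s,V)\le4096\sqrt{km\ln(64n/m)}.$$

Each stage at least halves $m$, so these widths sum to $O(\sqrt{nk})$. Once $m<64\kappa$, round the remaining coordinates arbitrarily. This costs at most $64\kappa=O(\sqrt{nk})$. □

### 4.2 Analysis

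The next lemma is the induction over faces of Eisenbrand and Schulz [7], stated for an arbitrary chain of inequalities.

**Lemma 11.** *Let $Q\subseteq[0,1]^n$ have integer hull $F\ne\emptyset$. Let $a_0=0,a_1,\dots,a_L\in\mathbb Z^n$ and $\mu_j=\max_Fa_j\cdot x$. Suppose that $g_1,\dots,g_L$ are nonnegative integers such that, for $x\in Q$,*

$$a_{j-1}\cdot x\le\mu_{j-1}\ \Longrightarrow\ a_j\cdot x\le\mu_j+g_j.$$

*Then $a_L\cdot x\le\mu_L$ is valid after $2\sum_jg_j+2n\max_jg_j$ rounds.*

*Proof.* Put $t(j,i)=2(g_1+\dots+g_j)+2i\max_lg_l$. We show by induction that $a_j\cdot x\le\mu_j$ holds on $Q^{(t(j,i))}\cap G$ for every $i$-dimensional face $G$ of the cube. This is clear if $j=0$ or $i=0$.

Otherwise, consider round $t(j,i)-2g_j$. This number equals $t(j-1,i)$ and is at least $t(j,i-1)$. From that round on, the current polytope satisfies $a_j\cdot x\le\mu_j+g_j$ on $G$, and $a_j\cdot x\le\mu_j$ on the facets of $G$.

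Let $K$ be the intersection of the current polytope with $G$. Suppose that $a_j\cdot x\le\nu$ on $K$ for an integer $\nu>\mu_j$. The face $H=K\cap\{a_j\cdot x=\nu\}$ misses the facets of $G$. Some coordinate therefore lies strictly between $0$ and $1$ on all of $H$, and $H'=\emptyset$. By (b), $a_j\cdot x<\nu$ on $K'$, so $a_j\cdot x\le\nu-1$ on $K''$. Repeating this $g_j$ times, and using (b) for the face $K$, completes the induction. □

We verify the hypothesis of Lemma 11 as follows. Suppose that $a_j=\lambda a_{j-1}+r$ with $\lambda\ge0$, and let $v\in F$ maximize $a_{j-1}$. Then

$$a_{j-1}\cdot x\le\mu_{j-1}\ \Longrightarrow\ a_j\cdot x-\mu_j\le a_j\cdot(x-v)\le r\cdot(x-v).\tag{7}$$

Our chains will have about $n\log n$ steps. The next lemma bounds their total error by $O(n)$ times the bound for a single step.

**Lemma 12.** *Let $\|\cdot\|$ be a norm in which every point of $\mathbb R^n$ is within $W$ of $\mathbb Z^n$. For $\theta\in\mathbb R^n$ and $j\ge1$, put*

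$$\eta_j=\min\{\|t\theta-a\|:\ a\in\mathbb Z^n,\ t\in\mathbb Z,\ 2^{j-1}\le t\le2^j\}.$$

*Then $\eta_1+\dots+\eta_L\le6nW$ for every $L$.*

*Proof.* Fix $q=2^{i+1}$ with $i\ge1$, and let $B$ be the set of points within $W/q$ of $\mathbb Z^n$. The $q^n$ translates $B+z/q$ with $z\in\{0,\dots,q-1\}^n$ cover $\mathbb R^n$. Define

$$\nu_j=\max_{y\in\mathbb R^n}\big|\{t\in\{1,\dots,2^j\}:\ y+t\theta\in B\}\big|.$$

Then $\nu_0=1$ and $\nu_j\le2\nu_{j-1}$. The pigeonhole principle gives $\nu_L\ge2^L/q^n$.

If $t$ and $t'$ are counted for the same $y$, then $(t-t')\theta$ is within $2W/q$ of $\mathbb Z^n$. When $\eta_j>2W/q$, this forces $|t-t'|<2^{j-1}$, and so $\nu_j\le\nu_{j-1}$. Consequently, at most $n(i+1)$ indices $j\le L$ have $\eta_j>W/2^i$. Since always $\eta_j\le W$,

$$\sum_j\eta_j\le\sum_{i\ge1}n(i+1)\,W\,2^{1-i}=6nW.\qquad□$$

**Lemma 13.** *Let $P\subseteq[0,1]^n$, and suppose that $F=P_I$ has dimension $d\ge1$ and at most $d+k$ facets. Then $\operatorname{rank}(P)=O(n^{3/2}\sqrt{\min\{k,n\}})$.*

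*Proof.* Use the norm $\|r\|=\operatorname{width}_F(r)+\sqrt n\,\|r\|_\infty$. By Lemma 10, every point is within $W=O(\sqrt{n\min\{k,n\}})$ of $\mathbb Z^n$. We may take $W\ge1$.

We first bring $P$ close to $F$. Put $M=\lceil\sqrt n\rceil$ and $Q=P^{(2nM+2n)}$. An integer vector $a$ with $\|a\|_\infty\le M$ is reached from $0$ in at most $nM$ unit steps. By (7) and Lemma 11 with $g_j=1$, its maxima over $Q$ and $F$ agree.

Now round a real vector $r$ with $\|r\|_\infty=M$ to a nearest integer vector $a$. Then

$$\max_Qr\cdot x-\max_Fr\cdot x\le\|r-a\|_1\le n/2\le\sqrt n\,\|r\|_\infty.$$

By homogeneity,

$$r\cdot(x-v)\le\|r\|\qquad(r\in\mathbb R^n,\ x\in Q,\ v\in F).\tag{8}$$

The polytope $F$ is a face of a full-dimensional 0/1-polytope, obtained by taking pyramids. By Cramer's rule, $F$ is therefore described by inequalities with integer normals $c$ satisfying $\|c\|_\infty\le n!$. Fix such a normal. Put $L=\lceil\log_2(2n\cdot n!)\rceil$ and $\theta=c/2^L$, so that $\|\theta\|\le1$.

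For $1\le j\le L$, choose $(t_j,a_j)$ attaining $\eta_j$ in Lemma 12, with $(t_L,a_L)=(2^L,c)$. Put $(t_0,a_0)=(1,0)$ and $\eta_0=\|\theta\|$. Since $t_j/t_{j-1}\le4$,

$$\Big\|a_j-\frac{t_j}{t_{j-1}}a_{j-1}\Big\|\le\eta_j+4\eta_{j-1}.$$

By (7) and (8), Lemma 11 applies to $Q$ with $g_j=\lceil\eta_j+4\eta_{j-1}\rceil$. We have $\max g_j\le5W+1$, and Lemma 12 gives $\sum g_j\le30nW+4+L$.

So every inequality in the description of $F$ holds after $O(nW+L)$ further rounds. As $L=O(n\log(2n))$, the claim follows. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $P\subseteq[0,1]^n$ is a rational polytope whose integer hull has dimension $d\ge1$ and at most $d+k$ facets, then*

$$\operatorname{rank}(P)\le n+C\,d^{3/2}\sqrt{\min\{k,d\}}.$$

*Proof.* For $d=n$ this is Lemma 13. Otherwise, choose a set $J$ of $d$ coordinates that determine the points of the affine hull of $F=P_I$. For $i\notin J$, let $\pi_i$ be the projection onto $J\cup\{i\}$, and put $Q_i=\pi_i(P^{(n)})\subseteq[0,1]^{d+1}$.

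By (b) and (c), every face of the cube that meets $P^{(n)}$ contains an integer point of $P$. Hence the integer hull of $Q_i$ is $\pi_i(F)$, which is affinely isomorphic to $F$. Lemma 13 gives $t=O(d^{3/2}\sqrt{\min\{k,d\}})$ with $Q_i^{(t)}=\pi_i(F)$ for all $i\notin J$.

Let $x\in P^{(n+t)}$. By (a), for each $i\notin J$ some point of $F$ agrees with $x$ on $J\cup\{i\}$. That point is determined by its coordinates in $J$, so it is the same for all $i$. Thus $x\in F$. □

### 4.3 Discussion

Lemma 10 does not follow by applying Spencer's theorem to the vertices of $F$. A product of $k$ simplices can have about $(n/k)^k$ vertices, and counting them loses a factor of order $\sqrt{\log(n/k)}$. Lemma 9 replaces the vertices by at most $2n$ vectors and one small subspace.

For $k\ge d$ the rounding step is trivial, and Theorem 2 gives $n+O(d^2)$ regardless of the number of facets. With $d=n$ this is Del Pia's bound [6], and we claim no novelty for that case.

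## 5 Conclusion

For $1\le k\le d\le n$ and large $d$, Theorems 1 and 2 determine, up to a constant factor, how far the rank can exceed $n$. Expansions of hulls that span a hyperplane and have no more facets than the hull in [9] reach rank $\Theta(n^2)$. For large $n$ and each $k<n$, the choice $d=n-1$ is within a constant factor of the worst dimension. This confirms Kizilkale's suggestion about hyperplanes up to that factor. We have not determined the leading constants, or whether the exact maximum is attained by a hull lying in a hyperplane.
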